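# The Misspecification Threshold for Nonnested Bayes Factors in Gaussian Shift Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether some choice of prior makes Bayes factors consistent for nonnested and misspecified models, in the sense that they select the better fitting model and break ties in favor of the more parsimonious one. We answer the question for quadratic objective functions with Gaussian errors. A parametric model is compared with an infinite dimensional linear model, which may carry any fixed prior with full support. If the true standard errors are $\sigma$ times those assumed by the objective function, a consistent prior exists if and only if $\sigma<\sigma_*=1.5088\ldots$, the positive root of $\sigma\operatorname{arsinh}\sigma=\sqrt{1+\sigma^2}$. One explicit prior works for all $\sigma<\sigma_*$. For nested point nulls, we find the corresponding threshold for priors that confirm true nulls at the rate $\exp(T^\rho)$, for every $0<\rho<1$. Both results follow from a finite sample lower bound on expected log marginal likelihoods that holds for all priors with bounded support.

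*JEL Classification:* C11; C14; C52

*Keywords: Bayes factors, Nonnested, Misspecification, Nonparametric priors*

## 1 Introduction

A common reason for comparing models by posterior odds is that parsimony appears to come for free. A flexible model must spread its prior over many parameter values, and its marginal likelihood is charged accordingly. Since economic models are approximations, it matters whether this charge does its job when the competing models are wrong.

Hong and Preston (2005, 2012) show that it does not for regular parametric models that are nonnested. When two such models fit equally well, their maximized objective functions differ by a random term of order $\sqrt T$, where $T$ is the sample size. A smooth prior charges only a multiple of $\log T$. Consistency requires a penalty that grows faster than $\sqrt T$, and they propose adding one of order $\sqrt T\log T$.

That analysis leaves open whether the failure belongs to the usual priors or to Bayes' rule itself. Priors on infinite dimensional models can charge any power of $T$ below one, so a suitable prior might supply the missing penalty. There is, however, an opposing force. A prior that is thin near every parameter value must divide its mass among many distinguishable neighbors, and those neighbors can fit noise. Under correct specification the net effect is still a penalty. When the data are noisier than the objective function assumes, it can be a reward.

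This paper determines the balance between these forces over all priors, in the Gaussian shift model. The objective function is quadratic with Gaussian errors, the parsimonious model is parametric, and its rival is an infinite dimensional linear space with a fixed prior of full support. Let $\sigma$ be the ratio of true to assumed standard errors. Our central result, Theorem 3, is that a prior with consistent posterior odds exists if and only if

$$\sigma\operatorname{arsinh}\sigma<\sqrt{1+\sigma^2},\qquad\text{that is,}\qquad \sigma^2<\sigma_*^2=2.2767\ldots$$

Below the threshold, a single prior that depends on neither $\sigma$ nor $T$ generates a penalty of order at least $\sqrt T\log T$ at every parameter value. At or above the threshold, every prior fails. Once $\sigma\ge2$, the failure occurs at almost all parameter values outside the parametric model, as measured by the prior itself. The theorem also covers general covariance operators, for which the relevant quantity is the bottom of the essential spectrum.

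A second result concerns nested comparisons, where in finite dimensions the information matrix equality is irrelevant to consistency. For each $\rho\in(0,1)$ we find a constant $\sigma_\rho$ with two properties. One prior confirms every true point null at the rate $\exp(T^\rho)$ whenever $\sigma<\sigma_\rho$. Any prior that achieves this rate under correct specification rejects a dense set of true point nulls, along subsequences, whenever $\sigma>\sigma_\rho$.

The technical contribution is a substitute for the Laplace approximation, which is unavailable for arbitrary priors. We bound from below the expected log marginal likelihood at the least penalized parameter value. The bound requires no density and no restriction on dimension, and it is accurate enough to yield the exact thresholds.

Section 2 describes the problem and the related literature. Section 3 presents the lower bound and a matching prior. Section 4 derives the thresholds for model selection. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

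## 2 Posterior Odds with a Nonparametric Rival

Let $\mathcal H$ be a separable Hilbert space and consider the objective function

$$\hat Q(\theta)=T\langle\mu,\theta\rangle+\sqrt T\,z_T(\theta)-\frac T2\|\theta\|^2,\qquad\theta\in\mathcal H. \tag{2.1}$$

Here $\mu\in\mathcal H$ is unknown and $z_T$ is a centered Gaussian process, linear in $\theta$, with covariance operator $\Sigma_T$. For example, suppose that $\mathcal H=\ell^2$ and that we observe sequences $y_t=\mu+\varepsilon_t$ for $t=1,\dots,T$. Then (2.1) is the log likelihood that treats all the errors $\varepsilon_{tj}$ as independent standard normal. The information matrix equality reads $\Sigma_T=I$. We write $W$ for the process with covariance $I$.

The parsimonious model is a parametric set $\mathcal B\subset\mathcal H$ with prior $\pi$. Its rival is a closed linear subspace $\Lambda$ with prior $\gamma$. Neither needs to contain $\mu$. The generalized Bayes factor is

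$$BF_T=\int_\Lambda e^{\hat Q(\alpha)}\gamma(d\alpha)\Big/\int_{\mathcal B}e^{\hat Q(\beta)}\pi(d\beta),$$

and the rival is selected when $BF_T>1$. Other fixed prior odds lead to the same results. The population advantage of the parsimonious model is

$$g=\tfrac12\left[\operatorname{dist}(\mu,\Lambda)^2-\operatorname{dist}(\mu,\mathcal B)^2\right].$$

We call $\mu$ a *tie* if $g=0$. Following Hong and Preston (2005), posterior odds are *consistent* if, for every $\mu\in\mathcal H$, the probability of selecting the rival tends to one when $g<0$ and to zero when $g\ge0$.

Let $\alpha_0$ be the projection of $\mu$ on $\Lambda$. Then $\log BF_T=X_T(\alpha_0)-Y_T$, where

$$X_T(\alpha_0)=\log\int\exp\Big\{\sqrt T z_T(\alpha-\alpha_0)-\frac T2\|\alpha-\alpha_0\|^2\Big\}\gamma(d\alpha),\qquad Y_T=\log\int e^{\hat Q(\beta)-\hat Q(\alpha_0)}\pi(d\beta).$$

We allow $X_T=+\infty$. Under the assumptions below, $Y_T=Tg+O_p(\sqrt T)$. The term $-X_T(\alpha_0)$ is the net penalty that the prior places on the rival.

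### 2.1 Nested Models

If $\mathcal B=\{\alpha_0\}$ and this null is true, then $\log BF_T=X_T(\alpha_0)$. Any net penalty that diverges will therefore select the null.

To see what can go wrong, let $\Sigma_T=\sigma^2I$. Give the coordinates of $\alpha$ independent $N(0,j^{-1/\rho})$ priors, where $0<\rho<1$. With $x_j=Tj^{-1/\rho}$, direct integration gives

$$X_T(0)=\frac12\sum_j\left[\frac{\sigma^2x_jW_j^2}{1+x_j}-\log(1+x_j)\right]=T^\rho\left[\frac{\pi(\rho\sigma^2-1)}{2\sin\pi\rho}+o_p(1)\right].\tag{2.2}$$

The first term in the sum is the gain from fitting noise, and the second is the charge for complexity. In finite dimensions they are of orders $1$ and $\log T$. Here they are of the same order, and the true null is rejected when $\sigma^2>1/\rho$.

### 2.2 Nonnested Models

At a nonnested tie, $Y_T$ fluctuates at the order $\sqrt T$. Consistency then requires

$$X_T(\alpha_0)/\sqrt T\xrightarrow{p}-\infty\qquad\text{for every }\alpha_0\in\Lambda\setminus\mathcal B.\tag{2.3}$$

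The penalty in (2.2) is this large only if $\rho>1/2$, which restricts $\sigma^2$ to lie below 2. A more heavily penalizing prior is thus less robust. The question is how far a different prior can relax this conflict.

### 2.3 Related Literature

The instability of posteriors under ties goes back to Berk (1966). Vuong (1989) derives the $\sqrt T$ fluctuations, and Sin and White (1996) give penalties that dominate them. Yang and Zhu (2018), Huggins and Miller (2023) and Choi, Spencer, and Miller (2026) study ties among parametric models. The last two papers replace posterior odds by other procedures.

Consistency of Bayes factors against nonparametric alternatives is established under correct specification by Dass and Lee (2004), Ghosal, Lember, and van der Vaart (2008) and McVinish, Rousseau, and Mengersen (2009). Kleijn and van der Vaart (2006) give posterior contraction rates under misspecification, and Grünwald and van Ommen (2017) document the overfitting that misspecified errors can cause. Johnson and Rossell (2010) strengthen the penalty by thinning the prior near a given null, whereas (2.3) demands a large penalty throughout the model. To our knowledge, earlier work does not determine what can be achieved over all priors.

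Our proofs borrow several ideas. We split a prior by the variational problem of rate distortion theory (Berger (1971)), and repeat the splitting along a martingale in the spirit of Eldan (2013). The principle that spread at many scales forces large Gaussian fluctuations is due to Talagrand (1987), and Liu (2025) gives a rate distortion version. Those bounds hold up to universal constants, while our thresholds depend on the exact constants. The fixed point step in Lemma 2 resembles an argument of Chewi and Pooladian (2023) for strongly log-concave measures. The use of Baire category to exhibit Bayesian inconsistency follows Freedman (1965).

## 3 Marginal Likelihoods under Arbitrary Priors

**ASSUMPTION 1** *$z_T(\theta)=W(\Sigma_T^{1/2}\theta)$, where $K^{-1}I\le\Sigma_T\le KI$ for some constant $K$.*

**ASSUMPTION 2** *$\Lambda$ is a closed linear subspace of $\mathcal H$. The prior $\gamma$ is a Borel probability measure with support $\Lambda$ that does not depend on $T$.*

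**Remark:** Assumption 2 admits Gaussian, heavy tailed, sparse, discrete and hierarchical priors. Dependence on $T$ is excluded because a penalty could then be inserted by hand. Integrals use jointly measurable versions of the Gaussian processes. By Fubini's theorem their values almost surely do not depend on the version.

### 3.1 A Bound for All Priors

For a probability measure $\gamma$ on a bounded set $D$, and for $a,b\ge0$, define

$$F(a,b;\alpha_0)=E\log\int\exp\Big\{aW(\alpha-\alpha_0)-\frac b2\|\alpha-\alpha_0\|^2\Big\}\gamma(d\alpha),\qquad G(a,b)=\sup_{\alpha_0\in D}F(a,b;\alpha_0).$$

When $\Sigma_T=\sigma^2I$, the smallest expected net penalty over $D$ is $-G(\sigma\sqrt T,T)$. Also define

$$y_a(u)=\frac{u+\sqrt{u^2+4a^2u}}2,\qquad k_\sigma(t)=\frac12\left[\big(y_{\sigma\sqrt t}(1)-t\big)_+-1\right],\qquad c(\sigma,\rho)=\int_0^\infty\frac{k_\sigma(t)}{t^{1+\rho}}\,dt.$$

The function $k_\sigma$ lies between $k_0(t)=-\min(t,1)/2$ and $\sigma^2t/2$. It is positive for $0<t<\sigma^2-1$, negative at all larger positive $t$, and equal to $-1/2$ for $t\ge1+\sigma^2$. For $0<\rho<1$, the integral $c(\sigma,\rho)$ is continuous and strictly increasing in $\sigma$, negative at $\sigma=1$, and unbounded above. Let $\sigma_\rho>1$ be its unique zero.

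Integration by parts gives

$$c(\sigma,\rho)=\frac1{2\rho}\int_0^{1+\sigma^2}\left(\frac{\sigma^2}{\sqrt{1+4\sigma^2t}}-1\right)\frac{dt}{t^\rho},\qquad c(\sigma,\tfrac12)=2\left[\sigma\operatorname{arsinh}\sigma-\sqrt{1+\sigma^2}\right].$$

Hence $\sigma_{1/2}=\sigma_*$.

**THEOREM 1** *Let $\gamma$ be any probability measure on a bounded closed convex set $D\subset\mathcal H$. There is a finite measure $\nu$ on $[0,\infty]$ such that for all $a,b\ge0$,*

$$G(a,b)\ge\frac12\int\left[\big(y_a(u)-b\big)_+-u\right]\nu(du),\tag{3.1}$$

*where the integrand is $a^2-b$ at $u=\infty$. Consequently, if $0<\rho<1$ and $\sigma\ge\sigma_\rho$, then*

$$\int_0^N\left[G(\sigma\sqrt t,t)+\delta\,G(0,t)\right]\frac{dt}{t^{1+\rho}}\ge0\qquad\text{for every }N>0.\tag{3.2}$$

*Here $\delta\ge0$ depends only on $\sigma$ and $\rho$, and $\delta>0$ when $\sigma>\sigma_\rho$.*

The intuition is as follows. Split the prior into successively more concentrated components, and let $\nu(du)$ be the variance removed as their precision passes $u$. If the splitting is done as cheaply as possible, a unit of variance costs $u/2$ in entropy. This is the complexity charge. We show that each such unit also yields at least $y_a(u)/2$ when it is left free to fit the noise, at a cost of $b/2$ in distance from the truth. Leaving free exactly the profitable units gives (3.1).

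Inequality (3.2) says that when $\sigma\ge\sigma_\rho$, a penalty at some sample sizes must be offset by a reward at smaller ones. It rules out $G(\sigma\sqrt t,t)\le-\epsilon t^\rho$ for all large $t$.

### 3.2 A Matching Prior

Let $\Lambda$ be infinite dimensional and let $0<\rho<1$. Choose a continuous, strictly decreasing function $\kappa:[1,\infty)\to(0,\infty)$ that is regularly varying with index $-1/\rho$. For large $T$, define the effective dimension $d_T$ by $T\kappa(d_T)=1$.

Divide an orthonormal basis of $\Lambda$ into consecutive blocks of sizes $n_k=2k-1$, and put $\kappa_k=\kappa(k^2)$. Let the blocks $\alpha_k\in R^{n_k}$ be independent, with densities proportional to

$$\exp\left\{-\frac\omega2\left(\frac{\|\alpha_k\|^2}{\kappa_k}-n_k\right)_+\right\},\qquad\omega=2+\sigma_\rho^2.\tag{3.3}$$

Each density is flat on a ball and falls rapidly outside it. A Gaussian density is higher at its center than at a typical draw, by a factor $e^{1/2}$ per coordinate, and so penalizes the center too little. The flat top removes this weak point.

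**THEOREM 2** *The prior (3.3) satisfies Assumption 2. Suppose that Assumption 1 holds, and that $\operatorname{Var}z_T(h)\le\sigma^2\|h\|^2$ for all $h\in\Lambda$ and all large $T$, where $\sigma\le\sigma_\rho$. Then for every $\alpha_0\in\Lambda$,*

$$X_T(\alpha_0)\le d_T\left[c(\sigma,\rho)+o_p(1)\right].$$

The coefficient $c(\sigma,\rho)$ is negative for all $\sigma<\sigma_\rho$, which is exactly the range not covered by (3.2).

## 4 Thresholds for Consistent Model Selection

### 4.1 Nonnested models

**ASSUMPTION 3** *$\mathcal B$ is either a $d$-dimensional affine subspace or the image of $[0,1]^d$ under a Lipschitz map. The prior $\pi$ is induced by a positive continuous density on the $d$ coordinates. Neither $\mathcal B$ nor $\Lambda$ contains the other.*

We say that posterior odds *fail at* $\alpha_0$ if $\limsup_TP(BF_T>1)>0$ for every tie $\mu$ whose projection on $\Lambda$ is $\alpha_0$. Appendix C shows that every $\alpha_0\in\Lambda\setminus\mathcal B$ is the projection of a tie. Recall that a set is meager if it is a countable union of nowhere dense sets. By Baire's theorem, such a set cannot contain the nonempty open set $\Lambda\setminus\mathcal B$.

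**THEOREM 3** *Suppose Assumptions 1 and 3 hold, and consider priors that satisfy Assumption 2.*

1. *Suppose that for some $\sigma<\sigma_*$ and some infinite dimensional closed subspace $\Lambda_1\subset\Lambda$, we have $\operatorname{Var}z_T(h)\le\sigma^2\|h\|^2$ on $\Lambda_1$ for all large $T$. Then posterior odds are consistent under a prior that depends only on $\Lambda$ and $\Lambda_1$.*
2. *Suppose that $\operatorname{Var}z_T(h)\ge\sigma_*^2\|h\|^2$ on a fixed closed subspace of finite codimension in $\Lambda$, for all large $T$. Then no prior makes posterior odds consistent. Under each prior they fail at all $\alpha_0\in\Lambda\setminus\mathcal B$ outside a meager set.*
3. *If the condition in part 2 holds with $2$ in place of $\sigma_*$, then under each prior $\gamma$ they also fail at $\gamma$-almost every $\alpha_0\in\Lambda\setminus\mathcal B$.*

*In particular, if $\dim\Lambda=\infty$ and $\Sigma_T=\sigma^2I$, a consistent prior exists if and only if $\sigma<\sigma_*$.*

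When $\Lambda$ is finite dimensional, the conditions in parts 2 and 3 hold with the subspace $\{0\}$. In this setting the inconsistency found by Hong and Preston (2005) therefore holds for every prior, however irregular. In infinite dimensions their conclusion is reversed for moderate misspecification and restored beyond $\sigma_*$.

### 4.2 Nested models

Recall that $X_T(\alpha_0)$ is the log Bayes factor against a true point null $\alpha_0$.

**THEOREM 4** *Let $\dim\Lambda=\infty$, $\Sigma_T=\sigma^2I$ and $0<\rho<1$. For a prior satisfying Assumption 2, consider the property*

$$\text{for each }\alpha_0\in\Lambda\text{ there is }\epsilon>0\text{ such that }P\left(X_T(\alpha_0)\le-\epsilon T^\rho\right)\to1.\tag{4.1}$$

1. *There is a prior that satisfies (4.1) for every $\sigma<\sigma_\rho$.*
2. *Suppose that a prior satisfies (4.1) when $\sigma=1$. If $\sigma>\sigma_\rho$, then for all $\alpha_0$ outside a meager set,*
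$$\limsup_{T\to\infty}P\left(X_T(\alpha_0)>T^r\right)=1\qquad\text{for every }r<\rho.$$

Beyond the threshold, the evidence changes sign along a subsequence and keeps nearly its full order of magnitude. Since $\sigma_\rho\to1$ as $\rho\to1$, priors that confirm true nulls at almost exponential rates tolerate almost no excess variance.

## 5 Examples

### 5.1 Likelihood models with neglected dependence

Let $y_t=\mu+\varepsilon_t$, where the coordinates of $\varepsilon_t$ are independent stationary Gaussian autoregressions with unit variance and coefficient $\phi$. The likelihood (2.1) has the correct error distribution for each observation but ignores serial correlation. Here $\Sigma_T=\sigma_T^2I$ with $\sigma_T^2\to(1+\phi)/(1-\phi)$. Put

$$\phi_*=\frac{\sigma_*^2-1}{\sigma_*^2+1}=0.3896\ldots$$

For an infinite dimensional rival, a consistent prior exists if $\phi<\phi_*$ and none exists if $\phi>\phi_*$. Part 3 of Theorem 3 applies if $\phi>0.6$.

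### 5.2 Minimum distance models

Quasi-Bayesian model selection is often based on the weighted distance between estimated and predicted moments, as in Inoue and Shintani (2018). With a sequence of Gaussian moment estimates the objective function has the form (2.1), and $\Sigma_T=\Sigma$ is their covariance in the metric defined by the weights. Efficient weighting gives $\Sigma=I$.

Suppose Assumptions 1 and 3 hold. Let $\lambda$ be the bottom of the essential spectrum of the compression of $\Sigma$ to $\Lambda$. If this operator is diagonal, $\lambda$ is the lower limit of its diagonal entries. By the spectral theorem, part 1 of Theorem 3 applies if $\lambda<\sigma_*^2$ and part 2 applies if $\lambda>\sigma_*^2$. The boundary case is settled only when the condition of part 2 holds.

### 5.3 Powers of a likelihood

Suppose $\Sigma_T=I$, but the log likelihood is multiplied by a constant $\eta>0$. Rescaling $\theta$ by $\sqrt\eta$ returns (2.1) with $\sigma^2=\eta$. For an infinite dimensional rival, a consistent prior exists if and only if $\eta<2.2767\ldots$

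## 6 Conclusion

In the Gaussian shift model, posterior odds between a parametric model and a nonnested infinite dimensional linear model can be made consistent by the choice of a fixed prior. When the error variance is understated by a common factor, this is possible exactly when the factor is below $2.2767\ldots$ Beyond that point, a prior that is spread widely enough to break ties also fits enough noise to cancel its own penalty. The same conflict limits the speed at which true point nulls can be confirmed.

The thresholds are established for quadratic objective functions with Gaussian errors and a linear rival. We do not claim the same constants for other sampling models, where an arbitrary prior need not admit a Gaussian approximation.

## A Proof of Theorem 1

Suppose first that $\gamma$ has finite support $\{\theta_1,\dots,\theta_M\}$. We may work in $R^n$, with $W$ a standard normal vector. For a probability vector $p$ on these points, write

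$$\bar\theta(p)=\sum_ip_i\theta_i,\qquad V(p)=\sum_ip_i\|\theta_i-\bar\theta(p)\|^2,\qquad H(p)=-\sum_ip_i\log p_i.$$

A *splitting* of $p$ is a random probability vector $p'$ with finitely many values and $Ep'=p$. With $KL$ denoting Kullback–Leibler divergence, every splitting satisfies

$$H(p)-EH(p')=E\,KL(p'\|p),\qquad V(p)-EV(p')=E\|\bar\theta(p')-\bar\theta(p)\|^2.$$

Call $p$ *$s$-concentrated* if

$$\sum_ip_ie^{\langle u,\theta_i-\bar\theta(p)\rangle}\le e^{\|u\|^2/(2s)}\qquad\text{for all }u\in R^n.$$

**LEMMA 1** *For every $p$ and $s>0$ there is a splitting $p'$ whose values are $s$-concentrated and which satisfies $H(p)-EH(p')\le\frac s2[V(p)-EV(p')]$.*

*Proof.* The function $sV/2-H$ is continuous on the simplex, so the convex hull of its graph is compact. Hence some splitting $p'$ minimizes $E[sV(p')/2-H(p')]$. Comparison with the trivial splitting gives the stated inequality.

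Let $q$ be a value of $p'$. By minimality, every splitting $q'$ of $q$ satisfies

$$E\,KL(q'\|q)\ge\tfrac s2E\|\bar\theta(q')-\bar\theta(q)\|^2.$$

Fix a probability vector $r\ll q$. For small $\epsilon$, let $q'$ equal $r$ with probability $\epsilon$ and $(q-\epsilon r)/(1-\epsilon)$ otherwise. The second value has divergence $O(\epsilon^2)$ from $q$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $KL(r\|q)\ge\frac s2\|\bar\theta(r)-\bar\theta(q)\|^2$. Therefore

$$\log\sum_iq_ie^{\langle u,\theta_i-\bar\theta(q)\rangle}=\sup_{r\ll q}\left\{\langle u,\bar\theta(r)-\bar\theta(q)\rangle-KL(r\|q)\right\}\le\frac{\|u\|^2}{2s}.\qquad■$$

Fix $a\ge0$ and define

$$\mathcal E(p)=\inf_{\psi\in R^M}\Big\{\sum_ip_i\psi_i+E\log\sum_ie^{a\langle W,\theta_i\rangle-\psi_i}\Big\}.$$

This is the dual form of an entropic optimal transport problem. The expression in braces is at least $\sum_ip_i\psi_i-\min_i\psi_i$, so $0\le\mathcal E(p)<\infty$.

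**LEMMA 2** *If $p$ is $s$-concentrated, then every splitting $p'$ of $p$ satisfies*

$$\mathcal E(p)-E\,\mathcal E(p')\ge\tfrac12\,y_a(s)\left[V(p)-EV(p')\right].$$

*Proof.* Points with $p_i=0$ can be deleted by letting $\psi_i\to\infty$. Translating the points leaves $\mathcal E$ unchanged. We may therefore assume that all $p_i>0$ and that $\bar\theta(p)=0$.

The objective defining $\mathcal E(p)$ is unchanged when a constant is added to $\psi$. By the preceding bound it is coercive on $\{\min_i\psi_i=0\}$, so it has a minimizer $\psi$. Put

$$\Phi(v)=\log\sum_ie^{\langle v,\theta_i\rangle-\psi_i},\qquad\Psi(v)=E\Phi(aW+v)-E\Phi(aW).$$

The first order condition is $p_i=E\exp\{a\langle W,\theta_i\rangle-\psi_i-\Phi(aW)\}$. It implies

$$Ee^{\Phi(aW+u)-\Phi(aW)}=\sum_ip_ie^{\langle u,\theta_i\rangle}\le e^{\|u\|^2/(2s)}.\tag{A.1}$$

It also gives $\nabla\Psi(0)=0$, so the convex function $\Psi$ is nonnegative. Let $B=\sup_{v\ne0}2\Psi(v)/\|v\|^2$. Jensen's inequality in (A.1) gives $B\le1/s$. We claim that

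$$B\le1/y_a(s).\tag{A.2}$$

Only the case $a>0$, $B>0$ needs proof. In (A.1), change the mean of $W$ to $v/a$ and then apply Jensen's inequality. The change of measure costs $\|v\|^2/(2a^2)$, so

$$\Psi(v+u)-\Psi(v)-\frac{\|v\|^2}{2a^2}\le\frac{\|u\|^2}{2s}.$$

Take $v=tw$ and $u=(1-t)w$, and take the supremum over $w\neq0$ after dividing by $\|w\|^2/2$. This gives

$$B\le\min_t\left\{(B+a^{-2})t^2+\frac{(1-t)^2}s\right\}=\left(\frac1{B+a^{-2}}+s\right)^{-1}.$$

Equivalently, $sB(1+a^2B)\le1$. Since $y_a(s)$ is the positive root of $y^2-sy-a^2s=0$, this proves (A.2).

Now use $\psi_i-\langle v,\theta_i\rangle$ as a trial vector in the definition of $\mathcal E(p')$. By (A.2),

$$\mathcal E(p')\le\sum_ip_i'\psi_i+E\Phi(aW)-\langle v,\bar\theta(p')\rangle+\frac{\|v\|^2}{2y_a(s)}.$$

Choose $v=y_a(s)\bar\theta(p')$ and average over $p'$. The first two terms average to $\mathcal E(p)$, and the last two to $-\frac12y_a(s)E\|\bar\theta(p')\|^2$. ■

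*Finite support.* By Hoeffding's lemma, $\gamma$ is $s_0$-concentrated for some $s_0>0$. Fix $\epsilon>0$ and put $s_j=s_0(1+\epsilon)^j$. Start from $p^0=\gamma$, and obtain $p^{j+1}$ from $p^j$ by Lemma 1 with $s=s_{j+1}$. Each $p^j$ is $s_j$-concentrated and has mean $\gamma$. Define

$$v_j=EV(p^j)-EV(p^{j+1}),\qquad\nu=\sum_{j\ge0}v_j\delta_{s_j}.$$

This measure does not depend on $a$ or $b$.

Concentration gives $V(p^j)\le n/s_j\to0$. Since the support is finite, $EH(p^j)\to0$ as well. Summing the inequalities of the two lemmas gives

$$H(\gamma)\le\frac{1+\epsilon}2\sum_{j\ge0}s_jv_j,\qquad E\,\mathcal E(p^l)\ge\frac12\sum_{j\ge l}y_a(s_j)v_j,\qquad EV(p^l)=\sum_{j\ge l}v_j.$$

All these sums are finite, because $y_a(s)\ge s$ and $\mathcal E(\gamma)<\infty$.

For any $p$, the trial vector $\psi_i=\frac b2\|\theta_i-\bar\theta(p)\|^2-\log\gamma_i$ shows that

$$F(a,b;\bar\theta(p))\ge\mathcal E(p)-\frac b2V(p)+\sum_ip_i\log\gamma_i.$$

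The point $\bar\theta(p)$ belongs to $D$ by convexity. Averaging over $p=p^l$ yields

$$G(a,b)\ge\frac12\sum_{j\ge l}\left[y_a(s_j)-b\right]v_j-H(\gamma).$$

Let $l$ be the first index with $y_a(s_l)\ge b$. Since $y_a$ is increasing, the sum equals $\int(y_a(u)-b)_+\nu(du)$. Moreover $H(\gamma)\le\frac12\int u\,\nu(du)+\epsilon H(\gamma)$. Thus (3.1) holds up to an error $\epsilon H(\gamma)$, with a measure of total mass $V(\gamma)\le\operatorname{diam}(D)^2$.

*General priors.* Given $\eta\in(0,1)$, choose a compact set of $\gamma$-mass at least $1-\eta$. Partition it into finitely many cells of diameter at most $\eta$. Condition $\gamma$ on this set and move the mass of each cell to its conditional mean, which lies in $D$. Let $G_\eta$ correspond to the resulting prior. Jensen's inequality within each cell gives

$$G(a,b)\ge G_\eta(a,b)+\log(1-\eta)-b\eta^2/2.$$

Apply the finite case with $\epsilon$ so small that its error is at most $\eta$. The resulting measures have uniformly bounded mass on the compact space $[0,\infty]$. They therefore converge weakly to some $\nu$ along a sequence $\eta\to0$. The integrand in (3.1) is continuous on $[0,\infty]$ for each $a$ and $b$, so (3.1) follows.

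*The integral inequality.* Put $A_\sigma(N)=\int_0^Nk_\sigma(t)t^{-1-\rho}dt$. For $\sigma\ge\sigma_\rho$, this function first increases from zero and then decreases to $c(\sigma,\rho)\ge0$. It is therefore positive for all $N>0$.

The ratio $A_\sigma(N)/|A_0(N)|$ is continuous and positive. It tends to $\sigma^2-1$ as $N\to0$ and to $c(\sigma,\rho)/|c(0,\rho)|$ as $N\to\infty$. Let $\delta$ be its infimum. Then $A_\sigma+\delta A_0\ge0$, and $\delta>0$ if $\sigma>\sigma_\rho$.

By homogeneity, (3.1) reads $G(\sigma\sqrt t,t)\ge\int uk_\sigma(t/u)\,\nu(du)$, and likewise with $\sigma=0$. For $0<u<\infty$,

$$\int_0^Nu\left[k_\sigma(t/u)+\delta k_0(t/u)\right]\frac{dt}{t^{1+\rho}}=u^{1-\rho}\left[A_\sigma(N/u)+\delta A_0(N/u)\right]\ge0.$$

The endpoints $u=0$ and $u=\infty$ follow by continuity. Since $|uk_\sigma(t/u)|\le(1+\sigma^2)t/2$, Fubini's theorem gives (3.2). ■

## B Proof of Theorem 2

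We begin with two properties of a single block, omitting the index $k$.

First, the normalizing constant in (3.3) is at least the volume of the ball of radius $\sqrt{n\kappa}$. By Stirling's formula this volume is at least $(2\pi e\kappa)^{n/2}/(3\sqrt n)$. Hence for every $w\in[0,\omega]$ the block density is at most

$$3\sqrt n\,(2\pi\kappa)^{-n/2}\exp\left\{-\frac{w\|\alpha\|^2}{2\kappa}-\frac{(1-w)n}2\right\}.\tag{B.1}$$

Second, the density of $S=\|\alpha\|^2/\kappa$ has logarithmic derivative at most $-1/2$ on $(n,\infty)$. So $S$ is stochastically smaller than $n+\chi^2_2$. By Jensen's inequality, for integers $j\geq1$,

$$ES^j\le E(\chi^2_{n+2})^j=\frac{n+2j}nE(\chi^2_n)^j\le3^jE(\chi^2_n)^j.$$

The law of $\alpha$ is rotation invariant, so comparison with Gaussian moments gives

$$Ee^{\langle u,\alpha\rangle}\le e^{3\kappa\|u\|^2/2}.\tag{B.2}$$

Since $\sum_kn_k\kappa_k<\infty$, the prior is carried by $\Lambda$. Its block densities are positive and its tail blocks tend to zero in norm, so its support is $\Lambda$.

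Now fix $\alpha_0$. Let $z_k$ and $\eta_k$ be the $k$th blocks of $z_T$ and $\sqrt T\alpha_0$. Put

$$x_k=T\kappa_k,\qquad\ell_k=\langle z_k,\eta_k\rangle+\|\eta_k\|^2/2.$$

Let $Z_k$ be the factor that block $k$ contributes to $e^{X_T(\alpha_0)}$. Inserting (B.1) and completing the square gives, for any $w\in[0,\omega]$,

$$\log Z_k\le\log(3\sqrt{n_k})+\frac12\left[\frac{x_k\|z_k\|^2}{x_k+w}-n_k\log(x_k+w)-n_k(1-w)\right]-\frac w{x_k+w}\,\ell_k.\tag{B.3}$$

Alternatively, dropping the term $-T\|\alpha_k\|^2/2$ from the exponent and using (B.2) gives

$$\log Z_k\le\tfrac32x_k\|z_k\|^2-(1-3x_k)\ell_k.\tag{B.4}$$

Put $J=\lceil d_T^{2/3}\rceil$. For $k\le J$ use (B.3) with $w=w(x_k)$, where

$$w(x)=\big(y_{\sigma\sqrt x}(1)-x\big)_+.$$

This is admissible because $y_{\sigma\sqrt x}(1)\le1+\sigma\sqrt x$, so that $w(x)\le1+\sigma^2/4\le\omega$. For $k>J$ use (B.4), and note that $3x_k\le1$ there when $T$ is large.

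The block expansion of $z_T(\alpha-\alpha_0)$ converges in $L^2(P\otimes\gamma)$, and hence almost everywhere along a subsequence. By Fatou's lemma, $X_T(\alpha_0)$ is at most the sum of the chosen bounds. We treat their terms in turn.

*Terms involving $\alpha_0$.* These sum to $-\sum_kq_k\ell_k$, with nonrandom $q_k\in[0,1]$. Let $h$ have blocks $q_k\eta_k$. Since $q_k^2\le q_k$, the sum is at most

$$-z_T(h)-\tfrac12\|h\|^2\le\tfrac12z_T(h/\|h\|)^2=O_p(1),\tag{B.5}$$

with the bound read as zero if $h=0$.

*Normalizing constants.* These sum to $O(J\log J)=o(d_T)$.

*Quadratic terms for $k\le J$.* They involve $J^2$ Gaussian coordinates with weights in $[0,1]$. Their sum has variance at most $2K^2J^2$, so it differs from its mean by $o_p(d_T)$. Since $E\|z_k\|^2\le\sigma^2n_k$, the brackets in (B.3) contribute at most $\frac12\sum_{k\le J}n_kf(x_k)+o_p(d_T)$, where

$$f(x)=\frac{\sigma^2x}y-\log y-1+y-x,\qquad y=x+w(x).$$

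For $x<1+\sigma^2$ we have $y^2-y=\sigma^2x$. The partial derivative of this expression in $y$ then vanishes, and $f'(x)=\sigma^2/y-1=(y-x-1)/x$. For $x>1+\sigma^2$ we have $y=x$ and $f'(x)=-1/x$. In both cases

$$f'(x)=2k_\sigma(x)/x.$$

Also $f(0)=0$, and $|f(x)|\le C\log(1+x)$ for a constant $C$.

Coordinate $j$ lies in block $\lceil\sqrt j\rceil$. If $j/d_T\to v>0$, regular variation shows that its value of $x$ tends to $v^{-1/\rho}$. By Potter's bound (Bingham, Goldie, and Teugels (1987), Theorem 1.5.6), for any $\epsilon>0$ and $j=\lceil vd_T\rceil$ this value is at most a constant times $\max(v^{-1/\rho-\epsilon},v^{-1/\rho+\epsilon})$. Take $\epsilon<1/\rho-1$. Dominated convergence and integration by parts give

$$\frac1{2d_T}\sum_{k\le J}n_kf(x_k)\to\frac12\int_0^\infty f(v^{-1/\rho})\,dv=\frac12\int_0^\infty f'(x)x^{-\rho}dx=c(\sigma,\rho).$$

*Quadratic terms for $k>J$.* They are nonnegative, with total mean at most $\frac32\sigma^2\sum_{k>J}n_kx_k$. This is $o(d_T)$ by the same bound, because $J^2/d_T\to\infty$. ■

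## C Proof of Theorem 3

Under Assumption 3, $\mathcal B$ is closed and contains a nearest point to each $\mu$. Balls of small radius $\epsilon$ around that point have $\pi$-mass at least a constant times $\epsilon^d$. Moreover,

$$\sup_{\beta\in\mathcal B}\frac{|z_T(\beta)|}{1+\|\beta\|^2}=O_p(1).\tag{C.1}$$

This is immediate for an affine subspace. For a Lipschitz image of a cube it follows from Dudley's entropy bound, since the covering numbers grow polynomially.

*Part 1.* Write

$$\hat Q(\beta)-\hat Q(\alpha_0)=\sqrt Tz_T(\beta-\alpha_0)-\tfrac T2\left(\|\mu-\beta\|^2-\|\mu-\alpha_0\|^2\right).$$

By (C.1), $|z_T(\beta-\alpha_0)|\le O_p(1)(1+\|\mu-\beta\|^2)$ on $\mathcal B$. Hence the supremum of this expression is at most $Tg+O_p(\sqrt T)$. Integrating over a ball of radius $T^{-1/2}$ around a nearest point gives the matching lower bound. Thus $Y_T=Tg+O_p(\sqrt T)$.

On $\Lambda_1$ use the prior (3.3) with $\rho=1/2$ and $\kappa(v)=[(1+\log v)/v]^2$. Then $d_T\sim\frac12\sqrt T\log T$. On the orthogonal complement of $\Lambda_1$ in $\Lambda$, use independent $N(0,j^{-2})$ coordinates. The product prior has support $\Lambda$, and $X_T(\alpha_0)$ is the sum of two contributions.

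Theorem 2 bounds the first. For a Gaussian coordinate, (B.3) holds with $n_k=1$, with $w=1$, and without its first term. Together with (B.5), this bounds the second contribution by

$$\frac12\sum_j\frac{Tz_j^2}{j^2+T}+O_p(1)=O_p(\sqrt T).$$

Therefore

$$X_T(\alpha_0)\le\tfrac12\sqrt T\log T\left[c(\sigma,\tfrac12)+o_p(1)\right],\qquad c(\sigma,\tfrac12)<0.$$

It follows that $\log BF_T\xrightarrow{p}-\infty$ when $g\ge0$.

On the other hand, restrict the integral to a ball of fixed radius $\epsilon$ around $\alpha_0$. Jensen's inequality gives $X_T(\alpha_0)\ge-T\epsilon^2/2-O_p(\sqrt T)$. Taking $\epsilon$ small shows that $\log BF_T\xrightarrow{p}+\infty$ when $g<0$.

*Existence of ties.* Fix $\alpha_0\in\Lambda\setminus\mathcal B$. Choose $\beta_1\in\mathcal B\setminus\Lambda$, and let $e\ne0$ be its component orthogonal to $\Lambda$. The continuous function

$$t\mapsto\operatorname{dist}(\alpha_0+te,\mathcal B)^2-t^2\|e\|^2$$

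is positive at zero and at most $\|\alpha_0-\beta_1\|^2-2t\|e\|^2$. It therefore has a zero, at which $\alpha_0+te$ is a tie.

*What a correct decision at a tie requires.* Let $\mu=\alpha_0+v$ be a tie, with $v\perp\Lambda$ and $\alpha_0\notin\mathcal B$. Suppose that $P(BF_T>1)\to0$. We show that $X_T(\alpha_0)/\sqrt T\xrightarrow{p}-\infty$.

The tie implies $2\langle v,\beta-\alpha_0\rangle\le\|\beta-\alpha_0\|^2$ on $\mathcal B$. Put $\Delta=\operatorname{dist}(\alpha_0,\mathcal B)>0$. By (C.1),

$$R_T=\sup_{\beta\in\mathcal B}\frac{|z_T(\beta-\alpha_0)|}{\|\beta-\alpha_0\|^2}=O_p(1).$$

For fixed $L>0$, replace $z_T$ by $z_T-L\langle v,\cdot\rangle$. This shifts $W$ by a vector of norm at most $L\sqrt K\|v\|$. The likelihood ratio of such a shift has bounded second moment, so $P(BF_T>1)$ still tends to zero.

The shift leaves $X_T(\alpha_0)$ unchanged, because $v\perp\Lambda$. If $T\ge L^2$ and $R_T\le L/4$, the shifted value of $\hat Q(\beta)-\hat Q(\alpha_0)$ is

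$$(T-L\sqrt T)\langle v,\beta-\alpha_0\rangle-\tfrac T2\|\beta-\alpha_0\|^2+\sqrt Tz_T(\beta-\alpha_0)\le-\tfrac14L\Delta^2\sqrt T.$$

Hence $P\big(R_T\le L/4,\ X_T(\alpha_0)>-\frac14L\Delta^2\sqrt T\big)\to0$. Letting $L\to\infty$ proves the claim, and with it (2.3).

Consequently, posterior odds fail at every $\alpha_0\in\Lambda\setminus\mathcal B$ outside the union of the sets

$$E_n=\left\{\alpha_0\in\Lambda:P\big(X_T(\alpha_0)>-\sqrt T\big)\le\tfrac14\text{ for all }T\ge n\right\}.$$

These sets are closed. Indeed, if $\alpha_j\to\alpha_0$, then $z_T(\alpha_j)\to z_T(\alpha_0)$ almost surely along a subsequence. Fatou's lemma gives $X_T(\alpha_0)\le\liminf_jX_T(\alpha_j)$ along it. Thus $\alpha_0\mapsto P(X_T(\alpha_0)>x)$ is lower semicontinuous for every $x$.

For a Borel set $D$ of diameter $r$ with $\gamma(D)>0$, let $X_T^D$, $F_D$ and $G_D$ refer to the prior $\gamma(\cdot\mid D)$. Note that $X_T^D\le X_T-\log\gamma(D)$. The function $F_D$ is convex and even in $a$, and hence nondecreasing in $a\ge0$. For $\alpha_0\in D$,

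$$F_D(a,b;\alpha_0)\le a^2r^2/2,\qquad|F_D(a,b;\alpha_0)-F_D(a,b';\alpha_0)|\le|b-b'|r^2/2,\tag{C.2}$$

where the first bound is Jensen's inequality.

**LEMMA 3** *Suppose that $\operatorname{Var}z_T(h)\ge\tau^2\|h\|^2$ for all large $T$, on a closed subspace of finite codimension $m$ in $\Lambda$. There is $r_0>0$ such that, whenever $D\subset E_n$ has diameter $r\le r_0$ and $\gamma(D)>0$,*

$$G_D(\tau\sqrt t,t)\le-\sqrt t/2\qquad\text{for all large real }t.$$

*Proof.* Fix $\alpha_0\in D$ and a large integer $T$. The median of $X_T^D(\alpha_0)$ is at most $-\sqrt T-\log\gamma(D)$. This variable is Lipschitz in $W$ with constant $r\sqrt{KT}$. By the Gaussian Poincaré inequality its standard deviation is at most that constant, and so is the distance between its mean and its median.

Let $\Pi$ be the projection on the given subspace. We change the noise in three steps.

- Replacing $z_T$ by $z_T\circ\Pi$ changes the mean by at most $r\sqrt{KmT}$.
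- The process $z_T\circ\Pi$ has the law of $\tau W\circ\Pi$ plus an independent centered Gaussian process. Since $X_T^D$ is convex in the noise, removing the latter cannot increase the mean.
- Replacing $\tau W\circ\Pi$ by $\tau W$ changes the mean by at most $r\tau\sqrt{mT}$.

Therefore

$$G_D(\tau\sqrt T,T)\le-\sqrt T-\log\gamma(D)+r\sqrt T\left(\sqrt K+\sqrt{Km}+\tau\sqrt m\right).$$

Choose $r_0$ so that the last term is at most $\sqrt T/4$. For real $t$, take $T=\lceil t\rceil$ and use monotonicity in $a$ together with (C.2). ■

Under the conditions of the lemma, the first bound in (C.2) controls small $t$, and hence

$$\int_0^NG_D(\tau\sqrt t,t)\,t^{-3/2}dt\to-\infty\qquad\text{as }N\to\infty.\tag{C.3}$$

*Part 2.* Suppose some $E_n$ has an interior point. It then contains a closed ball $D$ of $\Lambda$ with diameter at most $r_0$, and $\gamma(D)>0$ by Assumption 2. Since $G_D(0,t)\le0$, inequality (3.2) with $\rho=1/2$ and $\sigma=\sigma_*$ says that the integral in (C.3), with $\tau=\sigma_*$, is nonnegative. This is a contradiction. So every $E_n$ is nowhere dense.

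*Part 3.* Suppose $\gamma(E_n)>0$. By separability, $E_n$ contains a Borel set $D$ of diameter at most $r_0$ with $\gamma(D)>0$. Define

$$\varphi(a,b)=\int F_D(a,b;\alpha_0)\,\gamma(d\alpha_0\mid D)\le G_D(a,b).$$

At $(a,b)=(\sqrt t,t)$, the normalized integrand in $F_D$ is the true posterior of $\alpha_0\sim\gamma(\cdot\mid D)$ given $\sqrt t\,\alpha_0+W$. Let $M(t)$ be the expected trace of its covariance. Differentiation under the integral is justified because $D$ is bounded.

Gaussian integration by parts gives $\partial_a\varphi=\sqrt t\,M(t)$ at this point. A posterior draw and $\alpha_0$ are conditionally independent with the same law, so $\partial_b\varphi=-M(t)$. Thus $I(t)=-\varphi(\sqrt t,t)$ satisfies $I(0)=0$ and $I'=M/2$, which is the identity of Guo, Shamai, and Verdú (2005).

Convexity in $a$ now gives $\varphi(2\sqrt t,t)\ge-I(t)+2tI'(t)$. Hence

$$\int_0^NG_D(2\sqrt t,t)\,t^{-3/2}dt\ge\frac{2I(N)}{\sqrt N}\ge0.$$

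This contradicts (C.3) with $\tau=2$. So every $E_n$ is $\gamma$-null. ■

## D Proof of Theorem 4

Part 1 is Theorem 2 with $\kappa(v)=v^{-1/\rho}$, for which $d_T=T^\rho$.

For part 2, write $P_\sigma$ for probabilities under $\Sigma_T=\sigma^2I$. The points at which the conclusion fails are covered by the sets

$$\left\{\alpha_0:P_\sigma\big(X_T(\alpha_0)>T^r\big)\le1-1/n\text{ for all }T\ge n\right\},$$

where $n\ge1$ is an integer and $r\in(0,\rho)$ is rational. These sets are closed, as in Appendix C. It suffices to show that none has an interior point.

Suppose that one contains a ball. By (4.1), this ball is covered by the closed sets

$$\left\{\alpha_0:P_1\big(X_T(\alpha_0)>-T^\rho/m\big)\le\tfrac14\text{ for all }T\ge m\right\},\qquad m\ge1.$$

By Baire's theorem, it contains a closed ball $D$ that lies in one of them. Below, $C$ denotes constants that depend on neither $T$ nor $\alpha_0\in D$.

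*The noiseless penalty is large.* When $\sigma=1$ and $T\geq m$, the bound $X_T^D(\alpha_0)\le-T^\rho/m+C$ holds at both $W$ and $-W$ with probability at least $1/2$. By convexity it holds at $W=0$. Together with (C.2), this gives

$$G_D(0,t)\le-t^\rho/m+C\qquad\text{for all large }t.\tag{D.1}$$

*The expected reward is small.* Return to $\sigma>\sigma_\rho$. Choose $\epsilon>0$ with $\sigma'=\sigma/\sqrt{1+\epsilon}>\sigma_\rho$. For $T\ge n$, the set

$$A=\{W:X_T^D(\alpha_0)\le T^r-\log\gamma(D)\}$$

has probability at least $1/n$. Let $\xi=\inf\{\|h\|:h\in\mathcal H,\ W-h\in A\}$. The Gaussian isoperimetric inequality (Bogachev (1998), Section 4.3) states that $P(\xi\le u)\ge\mathcal N(\mathcal N^{-1}(1/n)+u)$, where $\mathcal N$ is the standard normal distribution function. In particular $E\xi^2\le C$.

For every $h$ and $\alpha$,

$$\sigma\sqrt T\langle h,\alpha-\alpha_0\rangle\le\frac{\sigma^2\|h\|^2}{2\epsilon}+\frac{\epsilon T}2\|\alpha-\alpha_0\|^2.$$

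Apply this inside the integral, for $h$ with $W-h\in A$. Taking the infimum over such $h$ and then expectations gives

$$F_D\big(\sigma\sqrt T,(1+\epsilon)T;\alpha_0\big)\le T^r-\log\gamma(D)+\frac{\sigma^2E\xi^2}{2\epsilon}\le T^r+C.$$

For real $t$ take $T=\lceil t/(1+\epsilon)\rceil$. Monotonicity in $a$ and (C.2) yield

$$G_D(\sigma'\sqrt t,t)\le t^r+C\qquad\text{for all large }t.\tag{D.2}$$

Since $\sigma'>\sigma_\rho$, inequality (3.2) holds for $G_D$ and $\sigma'$ with $\delta>0$. But $r<\rho$, so (C.2), (D.1) and (D.2) show that its left side tends to $-\infty$ as $N\to\infty$. This contradiction completes the proof. ■
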